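\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Hardness of learning quantum states of one non-Clifford stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning, from copies, a state prepared by a Clifford circuit, one stage of single-qubit gates, and a second Clifford circuit. Such states are learnable in polynomial time under the full-rank condition introduced by Lai and Cheng. We show that the condition cannot be dropped. There is a fixed root $R$ of the $T$ gate such that, assuming subexponential hardness of learning with errors, states with one stage of $R$ gates cannot be learned in quasipolynomial time. The learner may output any circuit and need only reach inverse quasipolynomial fidelity. The proof rests on an unconditional embedding theorem: every keyed family of states of polylogarithmic $T$-depth is mapped exactly to states with one $R$ stage by a single isometry of quasipolynomial size that does not depend on the key. It also follows, with no assumption, that exact identification of one-stage states needs superpolynomially many copies. We prove that the embedding theorem is false for the $T$ gate itself, and the learning problem for that gate remains open.
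\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that a device repeatedly emits the same quantum state, and that all of its non-Clifford gates act at the same time. Can we find a circuit that reproduces the state? Without non-Clifford gates we can, by Bell sampling~\cite{Mon17}. A single stage of such gates is the next case, and it is the subject of this paper.

Let $R_m=\operatorname{diag}(1,e^{2\pi i/2^m})$, so that $R_2=S$ and $R_3=T$. The targets are the $n$-qubit states
\begin{equation}
\ket{\psi}=C_2R_m^{\bfv}C_1\ket{0^n},\label{eq:target}
\end{equation}
where $C_1,C_2$ are Clifford circuits and $R_m^{\bfv}$ applies $R_m$ to the qubits selected by $\bfv\in\{0,1\}^n$. We call them \emph{$R_m$-depth one states}.

Lai and Cheng~\cite{LC22} studied this problem for $m=3$. Their algorithm measures copies of $\ket{\psi}$ and is efficient under two hypotheses. There are only $O(\log n)$ $T$ gates, and the circuit has \emph{full $T$-rank}, which means that the qubits entering the $T$ gates satisfy no parity constraint. They asked whether all of $T$-depth one is efficiently learnable, and they expected a negative answer. The survey~\cite{AA23} asks about larger $T$-depth.

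Later algorithms went against this expectation. States with $O(\log n)$ non-Clifford gates are learnable at any depth~\cite{GIKL25,LOH24,HG24}. A full-rank state is a Clifford circuit applied to a product state. Haug~\cite{Haug26} and Aguilar, Jerbi, Eisert and Bittel~\cite{AJEB26} recently learned such states in polynomial time, however many non-Clifford gates they contain. Their method also learns the unitary $C_2R_m^{\bfv}C_1$ from queries, because its Choi state has full rank. If $C_2$ is known, the target reduces to a phase state of fixed degree, and these are learnable too~\cite{ABDY23,ELS26}. The case left over is a state of arbitrary rank in an unknown Clifford basis.

The known hardness results do not reach this case. Those based on standard assumptions evaluate a pseudorandom function and then erase the work space, which takes several non-Clifford stages~\cite{JLS18,ZLK24,FPVY25}. The recent collapse of the magic hierarchy~\cite{FS26,MHC26} bounds the number of stages by a constant. For instance, Folkertsma and Speelman reach $T$-depth at most $122$~\cite{FS26}. For one stage of random rotations, hardness has been proposed as a new cryptographic assumption~\cite{BHHP24}. The hardness result for a single $T$ gate in~\cite{HIN23} concerns classical measurement samples, and does not apply to a learner that holds the state.

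Our main result is that one stage, of one fixed gate, is already hard under a standard assumption. We assume pseudorandom functions in $\mathsf{NC}$ that resist quasipolynomial-time quantum attacks (Assumption~\ref{as:prf}). Subexponential hardness of learning with errors (LWE) provides them~\cite{BPR12}. The \emph{deficiency} of a circuit is the amount by which it falls short of full rank (Definition~\ref{def:rank}).

\begin{theorem}[Hardness of learning one-stage states]\label{thm:hard}
There is an absolute constant $m_0$ such that the following holds for every fixed $m\ge m_0$, under Assumption~\ref{as:prf}. No quantum algorithm, given copies of an arbitrary $n$-qubit $R_m$-depth one state $\ket{\psi}$, runs in time $2^{\polylog n}$ and outputs a circuit preparing a state $\rho$ with
\[
\Ex\,\bra{\psi}\rho\ket{\psi}\ge 2^{-\polylog n}.
\]
For every fixed $\epsilon>0$, this remains true when the deficiency is promised to be at most $2^{(\log n)^\epsilon}$.
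\end{theorem}

The output circuit may have any form, and it may discard qubits. Theorem~\ref{thm:hard} in particular rules out an efficient learner for one stage of arbitrary single-qubit gates. It also separates two kinds of access to the Clifford hierarchy. A unitary $U$ in any fixed level can be learned from queries to $U$ and $U^\dag$~\cite{Low09}, but from level $m_0$ on, the state $U\ket{0^n}$ cannot be learned efficiently from copies.

The theorem follows from an unconditional statement. Up to a known change of encoding, one-stage states contain every family of states of small $T$-depth.

\begin{theorem}[Embedding into one-stage states]\label{thm:embed}
Fix $m\ge m_0$. Let $U$ be a Clifford$+T$ circuit on $w$ qubits of $T$-depth $d$ such that
\[
U\ket{s}\ket{0\cdots0}=\ket{s}\ket{\phi_s}
\]
for every bit string $s$ on the first register. Then there is an isometry $W$ into $n\le (w+d)^{\poly(d)}$ qubits, independent of $s$, such that $W\ket{\phi_s}$ is an $R_m$-depth one state for every $s$. A Clifford$+R_m$ circuit for $W$ can be computed from $U$ in time polynomial in $n$ and the size of $U$.
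\end{theorem}

The independence of $s$ is the difficult part. Gate teleportation easily places all non-Clifford gates of a circuit in one stage, up to random byproducts. In a pure state, however, the measurement records remain as qubits, and the learner receives them. The records are correlated with the key $s$. Uncomputing them would take further stages, and after the single stage only a Clifford circuit is left.

We arrange for that Clifford circuit to erase the key. We simulate $U$ so that the output is correct up to a Pauli operator whose exponents are \emph{quadratic} polynomials in the records. A quadratic sign is a Clifford gate, so every logical Pauli operator can be applied by a Clifford circuit, without decoding the output. This includes the operator that resets $\ket{s}$ to zero. We also need the whole simulation, records included, to be a single phase state of bounded degree. One gadget on twelve qubits gives both properties (Lemma~\ref{lem:gadget}).

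The closest earlier work is that of Folkertsma and Speelman~\cite{FS26}, and we take three ideas from it. A phase is split into parity-controlled operations on catalysts. A linear dependence on a Hadamard-basis record is read as a Toffoli-type permutation. The number of stages is halved repeatedly, with fresh catalysts in each pass. The related construction of~\cite{MHC26} implements $T$-depth $d$ by three Clifford circuits and two circuits of depth $O(d)$. What we add is the reduction to a single stage of one-qubit gates with Clifford logical Pauli operators, and the use of these operators to erase the key. We prove every circuit identity that we need.

We do not settle the case $m=3$, and our $m_0$ is very large. Some lower bound on $m$ is necessary in Theorem~\ref{thm:embed}, since we show that it fails for $m=3$ (Proposition~\ref{prop:T}). Table~\ref{tab:summary} summarizes the situation.

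Section~\ref{sec:prelim} collects facts about phase gates. Section~\ref{sec:encode} treats circuits with a constant number of stages, and Section~\ref{sec:one} proves Theorem~\ref{thm:embed}. The lower bounds for learning are in Section~\ref{sec:learn}, and open problems are in Section~\ref{sec:disc}.

\begin{table*}[t]
\centering
\begin{tabular}{l|c|l}
\hline\hline
Target & Access & Complexity of learning\\
\hline
States with $O(\log n)$ non-Clifford gates & copies & polynomial~\cite{GIKL25,LOH24,HG24}\\
Phase states of fixed degree in a known basis & copies & polynomial~\cite{ABDY23,ELS26}\\
$R_m$-depth one unitaries & queries & polynomial~\cite{Haug26,AJEB26}\\
$R_m$-depth one states of full rank & copies & polynomial~\cite{Haug26,AJEB26}\\
$R_m$-depth one states, $m\ge m_0$, approximately & copies & superpolynomial time under subexponential LWE (Theorem~\ref{thm:hard})\\
$R_m$-depth one states, $m\ge m_0$, exactly & copies & superpolynomially many copies (Corollary~\ref{cor:exact})\\
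$T$-depth one states of any rank & copies & ?\\
\hline\hline
\end{tabular}
\caption{Learning $n$-qubit targets. The level $m$ is a fixed constant.}
\label{tab:summary}
\end{table*}

\section{Preliminaries}\label{sec:prelim}

\subsection{Stages and rank}
States and circuits are compared up to a global phase. Polynomials are multilinear and over $\F_2$ unless stated otherwise, and logarithms are to base two. We write $\zeta_m=e^{2\pi i/2^m}$. For a bit string $z$, we write $\ket{\tilde z}$ for the result of applying $H$ to every qubit of $\ket{z}$. The \emph{$T$-depth} of a circuit is the number of stages of parallel $T$ gates, with arbitrary Clifford circuits between them.

\begin{definition}\label{def:rank}
In Eq.~(\ref{eq:target}), measure the qubits of $C_1\ket{0^n}$ selected by $\bfv$ in the computational basis. The outcome is uniform on an affine subspace. The dimension of this subspace is the \emph{rank} of the circuit, and its codimension is the \emph{deficiency}.
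\end{definition}

Deficiency zero is the full $T$-rank condition of~\cite{LC22}.

\subsection{Phase gates and phase states}
For $y\in\{0,1\}^N$ and a nonempty set $S$ of indices, let $y_S=\prod_{i\in S}y_i$, and let $y_{\oplus S}\in\{0,1\}$ be the parity of the same bits. Over the integers,
\begin{align}
y_{\oplus S}&=\sum_{\emptyset\ne A\subseteq S}(-2)^{|A|-1}y_A,\label{eq:par}\\
2^{|S|-1}y_S&=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|-1}y_{\oplus A}.\label{eq:mon}
\end{align}

\begin{definition}
The group $\cD_m$ is generated by global phases and the gates $\ket{y}\mapsto\zeta_m^{y_{\oplus S}}\ket{y}$. A \emph{phase state of level $m$} is a state $D\ket{+^N}$ with $D\in\cD_m$. A \emph{$d$-stage circuit} is a product $C_dD_d\cdots C_1D_1C_0$ of Clifford circuits $C_i$ and gates $D_i\in\cD_3$.
\end{definition}

We identify a diagonal gate $D$ with the function $D(y)$ on its diagonal. We have $\cD_m\subseteq\cD_{m+1}$, and a circuit of $T$-depth $d$ is a $d$-stage circuit. The next two lemmas are standard~\cite{CGK17,Sel13}.

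\begin{lemma}\label{lem:phase}
\leavevmode
\begin{enumerate}
\item The gate $\exp(2\pi i\,y_S/2^j)$ is in $\cD_{j+|S|-1}$. In particular, $(-1)^{f}\in\cD_e$ if $f$ has degree at most $e$.
\item Every gate in $\cD_m$ has the form $\prod_{1\le|S|\le m}\zeta_m^{c_Sy_{\oplus S}}$ with integers $0\le c_S<2^m$. On $N$ qubits it is therefore a product of at most $2^mN^m$ generators.
\item If $D\in\cD_m$ and the coordinates of a map $\pi$ have degree at most $e$, with $e\ge1$, then $D(\pi(y))$ is in $\cD_{em}$.
\end{enumerate}
For fixed $m$ and $e$, these expressions can be computed in polynomial time.
\end{lemma}
\begin{proof}
1) Divide Eq.~(\ref{eq:mon}) by $2^{j+|S|-1}$.

2) Expand each generator by Eq.~(\ref{eq:par}). The terms with $|A|>m$ vanish modulo $2^m$. Rewrite the others by Eq.~(\ref{eq:mon}).

3) A parity of coordinates of $\pi$ is a parity of monomials of degree at most $e$. Apply Eq.~(\ref{eq:par}) to these monomials. A term with $|A|=j\le m$ contributes $\exp(\pm2\pi i\mu/2^{m-j+1})$, where $\mu$ is a monomial of degree at most $ej$. By 1) this factor is in $\cD_{m-j+ej}\subseteq\cD_{em}$.
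\end{proof}

\begin{lemma}\label{lem:onestage}
Let $\ket{\varphi}$ be an $N$-qubit phase state of level $m$ and let $C$ be a Clifford circuit. Then $C\ket{\varphi}\otimes\ket{0^{2^mN^m}}$ is an $R_m$-depth one state.
\end{lemma}
\begin{proof}
Use the generators from Lemma~\ref{lem:phase}.2. The first Clifford circuit prepares $\ket{+^N}$ and writes the parity of each generator on its own ancilla. Apply $R_m$ to these ancillas. The second Clifford circuit clears them and applies $C$.
\end{proof}

\begin{example}
By Eq.~(\ref{eq:mon}), the state $CCZ\ket{+^3}$ is obtained from $T^{\pm1}$ gates on the seven nonzero parities of three bits. This circuit has rank three and deficiency four.
\end{example}

\section{Encoding quantum circuits of some $T$ stages}\label{sec:encode}
In this section we simulate a circuit with a constant number of stages. The simulation is one isometry with two descriptions. In the Hadamard basis of the records, it is the original circuit followed by a Pauli byproduct. In the computational basis, it only permutes basis vectors and changes their phases.

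\subsection{Quadratic encodings and flat isometries}

\begin{definition}
A \emph{quadratic encoding} is an isometry
\begin{equation}
E\ket{\psi}=\sum_{z}\gamma(z)\,X^{p(z)}Z^{p'(z)}\ket{\psi}\otimes\ket{\tilde z},\label{eq:enc}
\end{equation}
where $\gamma$ is a unit vector independent of $\ket{\psi}$, and $p,p'$ are vectors of polynomials of degree at most two. The first register holds the \emph{data} and the second holds the \emph{records}. Any subset of the output qubits may serve as the data register.
\end{definition}

\begin{lemma}\label{lem:logical}
For every quadratic encoding $E$ and bit string $s$, there is a Clifford circuit $V_s$ with $V_sE=EX^s$.
\end{lemma}
\begin{proof}
Take $V_s=X^s\otimes\sum_z(-1)^{s\cdot p'(z)}\ket{\tilde z}\bra{\tilde z}$. The sign accounts for moving $X^s$ past $Z^{p'(z)}$. Since $s\cdot p'(z)$ is quadratic, the second factor is a circuit of $Z$ and $CZ$ gates conjugated by Hadamard gates.
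\end{proof}

\begin{definition}
An isometry $M$ from $w$ to $N$ qubits is \emph{flat of level $m$} if
\begin{equation}
M\ket{\psi}=D\,X_Q\big(\ket{\psi}\otimes\ket{+^{N-w}}\big),\label{eq:flat}
\end{equation}
where $D\in\cD_m$, $X_Q\ket{x,x'}=\ket{x\oplus Q(x'),x'}$, and the coordinates of $Q$ have degree at most $m$. The first $w$ qubits are the \emph{entry qubits}.
\end{definition}

\begin{lemma}\label{lem:flat}
Let $M$ be flat of level $m$.
\begin{enumerate}
\item It remains flat of level $m$ after we append a phase state of level $m$ or apply a gate in $\cD_m$.
\item Let the permutation $\pi$ add, to each of some target bits, a polynomial of degree at most $e$ in bits that are neither targets nor entry qubits, where $e\ge1$. Then $\pi M$ is flat of level $em$.
\item $M$ maps phase states of level $m'$ to phase states of level $mm'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to normalization, the amplitude of $M\ket{\psi}$ at $(x,x')$ is $D(x,x')\psi(x\oplus Q(x'))$. This gives 1), and it gives 3) by Lemma~\ref{lem:phase}.3. In 2), the map $\pi$ is an involution of the form $\pi(x,x')=(x\oplus g(x'),\pi'(x'))$. The new amplitude is
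\[
D(\pi(x,x'))\;\psi\big(x\oplus g(x')\oplus Q(\pi'(x'))\big),
\]
which has the required form by Lemma~\ref{lem:phase}.3.
\end{proof}

\subsection{A phase gadget}
We need to apply the phase $\zeta^{\beta\oplus c}$, with $\zeta=\zeta_6$, when $\beta$ is a bit in the computational basis and $c$ is a bit in the Hadamard basis. A direct application does not preserve flatness. The gadget replaces this phase by a sign.

Take two registers $a,b$ of six qubits each. Read $a$ as an integer modulo $64$, and let $a^+$ and $a^-$ be the bit strings of $a+1$ and $a-1$. Define
\begin{align*}
\ket{\tau}&=\frac1{64}\sum_{a,b}\zeta^a(-1)^{b\cdot(a\oplus a^+)}\ket{a,b},\\
K\ket{a,b}&=(-1)^{\kappa(a,b)}\ket{a,b},\qquad \kappa(a,b)=b\cdot(a^+\oplus a^-),\\
O\ket{\tilde a,\tilde b}&=(-1)^{a\cdot b}\ket{\tilde a,\tilde b}.
\end{align*}
For $j=0,\dots,5$, bit $j$ of $a\oplus a^+$ is $\prod_{i<j}a_i$, and bit $j$ of $a\oplus a^-$ is $\prod_{i<j}(1\oplus a_i)$. Hence $\ket{\tau}$ is a phase state of level $6$. The leading terms cancel in $a^+\oplus a^-$, so $\kappa$ has degree at most $5$.

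\begin{lemma}\label{lem:gadget}
Let $\ket{\tau_c}=\zeta^{-c}K^c\ket{\tau}$. For all $\beta,c\in\{0,1\}$,
\begin{equation}
K^{\beta\oplus c}\ket{\tau}=\zeta^{\beta\oplus c}\,O^\beta\ket{\tau_c}.\label{eq:gadget}
\end{equation}
\end{lemma}
\begin{proof}
Conjugate by Hadamard gates on the second register. Then $\ket{\tau}$ becomes $\frac18\sum_a\zeta^a\ket{a,a\oplus a^+}$, and the two operators become permutations:
\begin{align*}
K&:\ket{a,u}\mapsto\ket{a,u\oplus a^+\oplus a^-},\\
O&:\ket{a,u}\mapsto\ket{a\oplus u,u}.
\end{align*}
In this basis,
\begin{align*}
K\ket{\tau}&=\tfrac18\textstyle\sum_a\zeta^a\ket{a,a\oplus a^-},\\
O\ket{\tau}&=\tfrac18\textstyle\sum_a\zeta^a\ket{a^+,a\oplus a^+}=\zeta^{-1}K\ket{\tau},
\end{align*}
where the last step renames $a^+$ as $a$. Thus $K\ket{\tau}=\zeta O\ket{\tau}$, which is the case $(\beta,c)=(1,0)$. Multiplying by $\zeta^{-1}O$ gives the case $(1,1)$. For $\beta=0$ the identity is the definition of $\ket{\tau_c}$.
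\end{proof}

\subsection{Simulating a constant number of stages}

\begin{proposition}\label{prop:flat}
Fix $d$. For every $d$-stage circuit $U$ on $w$ qubits, there is a quadratic encoding $E$ into $\poly(w)$ qubits such that $EU$ is flat of level $6\cdot5^d$. The polynomials $p,p',Q$ and the gate $D$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Write the Clifford parts of $U$ with $O(w^2)$ gates $H$, $S$ and CNOT, and insert $H^{\otimes w}H^{\otimes w}$ at the start. We process the gates in order. After a prefix $U'$, we maintain a quadratic encoding $E$ such that $EU'$ is flat. Initially both are the identity, which is flat of level $6$. For the next gate $G$, we apply operations allowed by Lemma~\ref{lem:flat} that turn $E\ket{\psi}$ into $E'G\ket{\psi}$ for all $\ket{\psi}$, where $E'$ is a new quadratic encoding. Factors that depend only on the records are absorbed into $\gamma$.

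\emph{1) Hadamard gate.} We use one-bit teleportation~\cite{ZLC00}:
\[
CZ\big(\ket{\phi}\otimes\ket{+}\big)=\frac1{\sqrt2}\sum_{u\in\{0,1\}}\ket{\tilde u}\otimes X^uH\ket{\phi}.
\]
Append $\ket{+}$ and apply $CZ$ between it and the data qubit. The old qubit becomes a record and the new one becomes data. Since
\[
X^uHX^{p_i}Z^{p_i'}=\pm X^{u\oplus p_i'}Z^{p_i}H,
\]
the exponents remain quadratic. The level is unchanged by Lemma~\ref{lem:flat}.1. After the first $H^{\otimes w}$, all entry qubits are records.

\emph{2) $S$ or CNOT gate.} Apply the gate to the data. This changes $(p,p')$ by a linear map, so the exponents remain quadratic. The gate $S$ is in $\cD_2$. A CNOT is covered by Lemma~\ref{lem:flat}.2 with $e=1$, because its control is not an entry qubit. The level is unchanged.

\emph{3) A gate $G\in\cD_3$.} Use the basis $\ket{y}\ket{\tilde z}$ for the data and records. By Eq.~(\ref{eq:enc}), multiplying each such basis vector by $G(y\oplus p(z))$ turns $E\ket{\psi}$ into $EG\ket{\psi}$. Since $p$ is quadratic, Lemma~\ref{lem:phase} gives
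\begin{equation}
G(y\oplus p(z))=\prod_{j=1}^J\zeta^{\beta_j(y)\oplus c_j(z)}\label{eq:split}
\end{equation}
up to a global phase. Here $\beta_j$ and $c_j$ are linear forms, possibly zero, and $J\le64N^6$ for the current number $N$ of qubits. Append $J$ copies of $\ket{\tau}$ and apply
\begin{equation}
\prod_jK_j^{\beta_j(y)\oplus c_j(z)}=\prod_jK_j^{c_j(z)}\cdot\prod_jK_j^{\beta_j(y)},\label{eq:switch}
\end{equation}
where $K_j$ acts on copy $j$.

We first check flatness. Let $\kappa_j$ be $\kappa$ evaluated on copy $j$. The right factor in Eq.~(\ref{eq:switch}) is the sign $(-1)^{\sum_j\beta_j(y)\kappa_j}$, which is in $\cD_6$. The left factor is $(-1)^{\sum_jc_j(z)\kappa_j}$. The operator $\ket{\tilde z}\mapsto(-1)^{z_i}\ket{\tilde z}$ is the Pauli $X$ on record $i$. So in the computational basis the left factor is a permutation. It adds to record $i$ the sum of $\kappa_j$ over those $j$ for which $z_i$ occurs in $c_j$. These polynomials have degree at most $5$ and involve only the new qubits. By Lemma~\ref{lem:flat}, the level grows by a factor of $5$.

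We next check the encoding. By Eqs.~(\ref{eq:gadget}) and~(\ref{eq:split}), the operation maps $\ket{y}\ket{\tilde z}\ket{\tau}^{\otimes J}$ to
\[
G(y\oplus p(z))\,\ket{y}\ket{\tilde z}\otimes\bigotimes_jO^{\beta_j(y)}\ket{\tau_{c_j(z)}}.
\]
Declare all new qubits to be records, with Hadamard-basis labels $z'_j=(a_j,b_j)$. In this basis the operators $O^{\beta_j(y)}$ contribute the sign
\[
(-1)^{\sum_j\beta_j(y)\,(a_j\cdot b_j)}=(-1)^{y\cdot h(z')},
\]
where $h$ is a vector of quadratic polynomials. This sign is the Pauli operator $Z^{h(z')}$ on the data. Hence $E\ket{\psi}$ is mapped to
\[
\sum_{z,z'}\gamma'(z,z')\,X^{p(z)}Z^{p'(z)\oplus h(z')}G\ket{\psi}\otimes\ket{\tilde z}\ket{\tilde z'},
\]
with
\[
\gamma'(z,z')=(-1)^{p(z)\cdot h(z')}\gamma(z)\prod_j\langle\tilde z_j'\ket{\tau_{c_j(z)}}.
\]
This is a quadratic encoding of $G\ket{\psi}$.

Case 3) occurs $d$ times. Each occurrence multiplies the level by $5$ and increases the number of qubits polynomially.
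\end{proof}

\section{Characterizing output states of one non-Clifford stage}\label{sec:one}
The level in Proposition~\ref{prop:flat} grows with the number of stages. To obtain one fixed gate, we first reduce that number to twelve. This step follows the halving strategy of~\cite{FS26}. We only need a weak form of their theorem, and Proposition~\ref{prop:flat} gives a short proof of it.

\subsection{Reducing the number of stages}
We say that a circuit $U'$ \emph{simulates $U$ with a resource of level $m$} if
\[
U'\big(\ket{\psi}\otimes\ket{\sigma}\big)=U\ket{\psi}\otimes\ket{\sigma'}\quad\text{for all }\ket{\psi},
\]
where $\ket{\sigma}$ is a phase state of level $m$ and $\ket{\sigma'}$ does not depend on $\ket{\psi}$. Simulations can be concatenated and nested. The resources are then tensored, and their level is the largest level used.

The next lemma is a form of phase catalysis by a controlled Clifford circuit; see~\cite{KL25,FS26}.

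\begin{lemma}\label{lem:cat}
Fix $m$. Every $N$-qubit gate in $\cD_m$ is simulated by a $2$-stage circuit on $\poly(N)$ qubits with a resource of level $2^m+m$.
\end{lemma}
\begin{proof}
Let $q=2^m$, and let $g$ be the cyclic shift of $q$ bits. Every nontrivial subgroup of $\langle g\rangle$ contains $g^{q/2}$, and a string fixed by $g^{q/2}$ has even weight. So all orbits of odd-weight strings have size $q$. We can therefore assign to each odd-weight string a power $\chi(a)$ of $\zeta_m$ such that $\chi(g^{-1}a)=\zeta_m\chi(a)$. The state $\ket{\chi}\propto\sum_{a\text{ odd}}\chi(a)\ket{a}$ satisfies $g\ket{\chi}=\zeta_m\ket{\chi}$.

The exponent of $\chi$ is an integer multilinear polynomial in the first $q-1$ bits, and the last bit is an affine function of them. By Lemma~\ref{lem:phase}.1, $\ket{\chi}$ is a Clifford circuit applied to a phase state of level $q+m$.

Write the gate as $\prod_j\zeta_m^{\beta_j(y)}$ with polynomially many parities $\beta_j$. Applying $g^{\beta_j(y)}$ to a separate copy of $\ket{\chi}$ for each $j$ implements it. The shift $g$ is a product of two reflections, and each reflection is a product of disjoint SWAP gates. A SWAP is conjugate to $CZ$ by a Clifford circuit. Applying one reflection to every copy $j$, controlled on $\beta_j(y)$, is therefore a Clifford conjugate of a cubic sign. This is one stage, and the other reflection is the second.
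\end{proof}

\begin{lemma}\label{lem:halve}
There is an absolute constant $m_1$ such that every $d$-stage circuit on $w$ qubits is simulated by a $12$-stage circuit on $(w+d)^{\poly(d)}$ qubits with a resource of level $m_1$. The simulation can be constructed in time polynomial in its width and the size of the given circuit.
\end{lemma}
\begin{proof}
First let $U$ have twelve stages, and put $\mu=6\cdot5^{12}$. Take the encoding of Proposition~\ref{prop:flat}, and set
\[
P=\sum_zX^{p(z)}Z^{p'(z)}\otimes\ket{\tilde z}\bra{\tilde z},\qquad\ket{\gamma}=\sum_z\gamma(z)\ket{\tilde z}.
\]
Comparing Eqs.~(\ref{eq:enc}) and~(\ref{eq:flat}) gives, up to a reordering of qubits,
\[
U\ket{\psi}\otimes\ket{\gamma}=P^\dag D\,X_Q\big(\ket{\psi}\otimes\ket{+^{N-w}}\big).
\]
The permutation $X_Q$ is a Hadamard conjugate of $(-1)^{x\cdot Q(x')}\in\cD_{\mu+1}$. By Lemma~\ref{lem:cat}, each of $X_Q$ and $D$ is simulated in two stages with a resource of level $m_1=2^{\mu+1}+\mu+1$. The $X$ part and the $Z$ part of $P^\dag$ are each a Hadamard conjugate of a cubic sign, so they take one stage each. Thus twelve stages are simulated by six, on polynomially many qubits.

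In general, pad the number of stages to $12\cdot2^j$ with $j$ minimal, and add idle qubits until the width is at least this number. Cut the circuit into blocks of twelve stages, and replace each block using its own resource. This halves the number of stages and raises the width to at most a fixed power $c$. Repeat, treating the earlier resource registers as part of the input. Every pass uses resources of the same level $m_1$. After $j\le\log d$ passes, twelve stages remain, and the width has been raised to the power $c^j\le d^{\log c}$.
\end{proof}

\subsection{Erasing the key}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Apply Lemma~\ref{lem:halve} to $UH^{\otimes w}$. We get a $12$-stage circuit $U'$ and a phase state $\ket{\sigma}$ of level $m_1$ with
\[
U'\big(\ket{\psi}\otimes\ket{\sigma}\big)=UH^{\otimes w}\ket{\psi}\otimes\ket{\sigma'}.
\]
By Proposition~\ref{prop:flat}, there is a quadratic encoding $E$ such that $M=EU'$ is flat of level $\mu=6\cdot5^{12}$. Put $m_0=\mu m_1$, and define
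\[
W\ket{\phi}=E\big(\ket{0\cdots0}\ket{\phi}\ket{\sigma'}\big),
\]
with zeros in the key register. This isometry does not depend on $s$.

The state $H^{\otimes w}\ket{s,0\cdots0}\otimes\ket{\sigma}$ is a phase state of level $m_1$. By Lemma~\ref{lem:flat}.3,
\[
\ket{\varphi_s}=M\big(H^{\otimes w}\ket{s,0\cdots0}\otimes\ket{\sigma}\big)=E\big(\ket{s}\ket{\phi_s}\ket{\sigma'}\big)
\]
is a phase state of level $m_0\le m$. Let $V_s$ be the Clifford circuit of Lemma~\ref{lem:logical} for the operator $X^s$ on the key register. Then
\begin{equation}
W\ket{\phi_s}=V_s\ket{\varphi_s}.\label{eq:erase}
\end{equation}
We include in $W$ the zero ancillas of Lemma~\ref{lem:onestage}, whose number is independent of $s$. That lemma shows that $W\ket{\phi_s}$ is an $R_m$-depth one state. The width is polynomial in the width of $U'$.

Finally, apart from these ancillas,
\[
W\ket{\phi}=M\big(H^{\otimes w}U^\dag(\ket{0\cdots0}\ket{\phi})\otimes\ket{\sigma}\big).
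\]
The preparation of $\ket{\sigma}$ and the two factors of $M$ are Hadamard gates combined with gates in $\cD_m$. The latter are implemented with clean ancillas as in Lemma~\ref{lem:onestage}. This gives the required circuit for $W$.
\end{proof}

\textbf{Remark:} Lemma~\ref{lem:halve} may be replaced by~\cite[Theorem 1.1]{FS26}. That theorem implements $T$-depth $d$ exactly and cleanly in an absolute constant $T$-depth, on $w^{O(d^2)}$ qubits. With their bound of $122$ on this constant, the proof above gives $n\le w^{O(d^2)}$ and $m_0\le6\cdot5^{122}$. We do not use this improvement.

\subsection{The case of the $T$ gate}
The next result shows that Theorem~\ref{thm:embed} is false for $m=3$, with any number of qubits. Its starting point is the kind of restriction on Pauli expectations that Selinger used to bound $T$-depth~\cite{Sel13}.

\begin{proposition}\label{prop:T}
Let $\mathcal{N}$ be a finite set of one-qubit pure states whose Bloch vectors come within distance $1/10$ of every point of the unit sphere. No isometry maps all of $\mathcal{N}$ to $T$-depth one states.
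\end{proposition}
\begin{proof}
Conjugating a Hermitian Pauli operator by $C_2T^{\bfv}$ gives a Clifford unitary. Its expectation in a $T$-depth one state is therefore an inner product of two stabilizer states. So it lies in $\Lambda=\{0\}\cup\{\pm2^{-j/2}:j\ge0\}$~\cite{AG04}.

Suppose that $W$ is such an isometry, and fix a Hermitian Pauli operator. Its expectation in $W\ket{\phi}$ is an affine function $f(r)=c+\alpha\cdot r$ of the Bloch vector $r$ of $\ket{\phi}$. Let $A$ be the maximum of $|f|$ on $\mathcal{N}$. Then $\|\alpha\|\le A+\|\alpha\|/10$, so $\|\alpha\|\le10A/9$.

We claim that $\alpha=0$, and may assume $A>0$. Join two points of $\mathcal{N}$ if their distance is at most $1/5$. This graph is connected, because the closed balls of radius $1/10$ cover the sphere. Along an edge, $f$ changes by at most $2A/9<(1-1/\sqrt2)A$. No element of $\Lambda$ has absolute value strictly between $A/\sqrt2$ and $A$. Starting from a point where $|f|=A$, we conclude that $f$ is constant on $\mathcal{N}$. Since $\mathcal{N}$ does not lie in a plane, $\alpha=0$.

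Thus $W\ket{0}$ and $W\ket{1}$ agree on all Pauli expectations. This is impossible for orthogonal states.
\end{proof}

One-qubit Clifford$+T$ states are dense, so $\mathcal{N}$ can be chosen among them. They can be prepared, controlled on an index $s$, by one Clifford$+T$ circuit with clean ancillas. This circuit is a counterexample to Theorem~\ref{thm:embed} with $m=3$.

\section{Hardness of learning one-stage states}\label{sec:learn}

\subsection{Approximate learning}

\begin{assumption}\label{as:prf}
There are functions $F_s:\{0,1\}^\lambda\to\{0,1\}$, with efficiently samplable keys $s$ of $\poly(\lambda)$ bits, that have the following properties.
\begin{enumerate}
\item The map $(s,x)\mapsto F_s(x)$ has uniform Boolean circuits of bounded fan-in, size $\poly(\lambda)$ and depth $\polylog\lambda$.
\item For every constant $c$, a quantum algorithm with running time $2^{(\log\lambda)^c}$ and classical queries distinguishes $F_s$ from a random function with advantage less than $2^{-(\log\lambda)^c}$, for all large $\lambda$.
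\end{enumerate}
\end{assumption}

The construction of Banerjee, Peikert and Rosen~\cite{BPR12} has these properties if LWE with a subexponential modulus-to-noise ratio is subexponentially hard for quantum algorithms. We do not need security against superposition queries.

We embed the binary phase states that are commonly used for quantum pseudorandomness~\cite{JLS18}. For $f:\{0,1\}^\ell\to\{0,1\}$ and $L=2^\ell$, let
\[
\ket{\phi_f}=\frac1{\sqrt L}\sum_x(-1)^{f(x)}\ket{x}.
\]
For a random $f$, no state with a short description is close to $\ket{\phi_f}$.

\begin{lemma}\label{lem:count}
Let $B\ge1$ be an integer, and let $\rho_1,\dots,\rho_{2^B}$ be positive semidefinite operators of trace at most one. For uniformly random $f$,
\[
\Ex_f\max_i\,\bra{\phi_f}\rho_i\ket{\phi_f}\le\frac{4B}{L}.
\]
\end{lemma}
\begin{proof}
For a unit vector $\ket{u}$, expand $|\langle u\ket{\phi_f}|^{2B}$ as a sum over $2B$ indices. A term has nonzero mean only if its indices can be matched in equal pairs. There are at most $(2B)^B$ matchings. For each of them, the absolute values of the terms sum to $L^{-B}$. So the mean is at most $(2B/L)^B$. By convexity, the same bound holds for the mean of $\bra{\phi_f}\rho_i\ket{\phi_f}^B$. Summing over $i$ and using Jensen's inequality bounds the expected maximum by $\big(2^B(2B/L)^B\big)^{1/B}=4B/L$.
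\end{proof}

\begin{algorithm}[t]
\caption{Distinguishing functions with a learner}\label{alg:dist}
\KwIn{Classical queries to $f:\{0,1\}^\ell\to\{0,1\}$, a circuit for $W$, and a learner with time bound $B$.}
\KwOut{Accept or reject.}
\begin{enumerate}
\item Query $f$ on all $2^\ell$ inputs.
\item Build a unitary circuit that prepares\\ $\ket{\psi_f}=W\ket{\phi_f}$ with clean ancillas.
\item Run the learner for at most $B$ steps on copies\\ of $\ket{\psi_f}$. Reject unless it outputs a valid circuit.
\item Run that circuit to obtain $\rho$.
\item Apply the inverse of the circuit of step 2) to $\rho$\\ and zero ancillas. Measure every qubit, and\\ accept if all outcomes are zero.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It suffices to treat the version with the promise, for $0<\epsilon\le1$. Suppose that a learner runs in time $B=B(n)=2^{\polylog n}$ and reaches expected fidelity at least $1/B$. Enlarging $B$ if needed, we regard its output as a string of $B$ bits.

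For $\ell\le\lambda$, let $f_s(x)=F_s(x0^{\lambda-\ell})$ on $\{0,1\}^\ell$. Let $U$ apply Hadamard gates to $\ell$ qubits, evaluate $F$ into fresh ancillas, apply $Z$ to the result, and undo the evaluation. Then
\[
U\ket{s}\ket{0\cdots0}=\ket{s}\ket{\phi_{f_s}}\ket{0\cdots0}.
\]
Copying bits is a Clifford operation, and a layer of Toffoli gates has constant $T$-depth. So $U$ has width $\poly(\lambda)$ and $T$-depth $\polylog\lambda$, with bounds independent of $\ell$.

Apply Theorem~\ref{thm:embed}, and absorb the zero work qubits into $W$. After padding with zeros, $W$ has $n_0$ output qubits, where $\lambda\le n_0\le2^{\polylog\lambda}$ and $n_0$ is independent of $\ell$. Let $W$ also append copies of $R_m\ket{+}$ until there are $n=\lceil2^{(\log n_0)^{1/\epsilon}}\rceil$ qubits. Each copy adds one gate and raises the rank by one. Hence $W\ket{\phi_{f_s}}$ is an $R_m$-depth one state of deficiency at most $n_0\le2^{(\log n)^\epsilon}$.

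Both $n$ and $B$ are at most $2^{\polylog\lambda}$. We now choose $\ell=\lceil\log(8B^2)\rceil$, which is at most $\lambda$ for large $\lambda$, and run Algorithm~\ref{alg:dist}. Its running time is $\poly(n,B)\le2^{\polylog\lambda}$. It accepts with probability $\Ex\,\bra{\psi_f}\rho\ket{\psi_f}$, where $\rho=0$ for an invalid output.

If $f=f_s$, the input of the learner satisfies the promise, so the acceptance probability is at least $1/B$. If $f$ is random, apply Lemma~\ref{lem:count} to the $2^B$ possible operators $W^\dag\rho W$. This list does not depend on $f$, because $W$ does not. The acceptance probability is at most $4B/L\le1/(2B)$. The advantage is therefore at least $1/(2B)$, contradicting Assumption~\ref{as:prf}.
\end{proof}

\textbf{Remark:} The proof only uses the average fidelity over a random key. The hardness therefore holds on average, over an explicit distribution of one-stage circuits.

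\subsection{Exact learning}
Algorithms for stabilizer states and for phase states in a known basis identify the target exactly. For general one-stage states this is impossible with polynomially many copies, even with unlimited computation.

\begin{corollary}\label{cor:exact}
Fix $m\ge m_0$. There is $\delta>0$ such that, for all large $n$, identifying an $n$-qubit $R_m$-depth one state exactly with probability $2/3$ requires at least $2^{2^{(\log n)^\delta}}$ copies.
\end{corollary}
\begin{proof}
Take a one-bit key and $f_s(x)=s\,x_1\cdots x_\lambda$. A tree of Toffoli gates prepares $\ket{\phi_{f_s}}$ in $T$-depth $O(\log\lambda)$. Theorem~\ref{thm:embed} gives two $R_m$-depth one states on at most $2^{(\log\lambda)^c}$ qubits, for a constant $c$, whose inner product is $1-2^{1-\lambda}$. The trace distance between $t$ copies of the two states is at most $\sqrt{4t2^{-\lambda}}$. Telling them apart with probability $2/3$ thus requires $t\ge2^\lambda/36$. Given $n$, choose $\lambda=\lfloor2^{(\log n)^{1/c}}\rfloor$, pad with zeros, and take any $\delta<1/c$.
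\end{proof}

\section{Discussions}\label{sec:disc}
We have shown that a single stage of a fixed one-qubit gate produces states that are cryptographically hard to learn. The rank hypothesis of~\cite{LC22} therefore marks a real change in complexity for such gates. Deficiency zero allows polynomial-time learning~\cite{Haug26,AJEB26}, while deficiency $n^{o(1)}$ does not. In Eq.~(\ref{eq:erase}), the phase state $\ket{\varphi_s}$ is learnable from copies and the Clifford circuit $V_s$ is learnable from queries. The hardness comes only from their composition.

The main open problem is the $T$ gate. Proposition~\ref{prop:T} excludes a universal embedding for it, but does not give a learning algorithm. The $T$-depth one states are, up to zero ancillas, the Clifford images of phase states of level three. It is possible that they are learnable at every rank. More generally, we do not know the least level at which learning becomes hard. Our constant is surely far from optimal, and $\sqrt T$ is the first gate for which Theorem~\ref{thm:embed} could hold.

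Our hard states are not pseudorandom, since they lie in the range of a known isometry. It would be interesting to construct pseudorandom states with one non-Clifford stage from a standard assumption. It would also be interesting to make the embedding polynomial in size for a suitable pseudorandom function, so that polynomial hardness of LWE suffices.

\end{document}
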